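\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\tin}{\tau_{\mathrm{in}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tX}{\tilde X}
\newcommand{\dd}{\,\mathrm{d}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Dimension-free bounds of optimal order for active subspaces with independent log-concave inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
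The error of the active subspace method is usually bounded by the inactive trace times a conditional Poincaré constant, which can grow with the dimension or be infinite.
We prove bounds whose constants depend neither on the number of inputs nor on the dimension of the subspace.
For independent log-concave inputs with tails bounded by $\exp(-|t|^p)$ up to scaling, $1<p\le2$, the mean squared error is at most a constant times $\tin^{1-1/p}\tau^{1/p}$, where $\tin$ is the inactive trace and $\tau$ the total trace.
The order $1-1/p$ is optimal in this class.
For uniform inputs on the hypercube, the best dimension-free order is exactly $1/2$.
For exponential inputs no bound of this form has positive order, but order $1/2$ holds for all independent log-concave inputs once $\tau$ is replaced by an $L^q$ analogue with $q>2$.
For $p>1$ and inputs of unit variance, every order below one is attained if $\tau$ is replaced by a squared Sobolev norm of sufficiently high order.
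\end{abstract}

\section{Introduction}

The \emph{active subspace method} (ASM)~\cite{CDW} approximates a function $f$ of $n$ random inputs by a function of $k$ linear combinations of them.
These are given by the leading eigenvectors of the second moment matrix of $\nabla f$.
The method rests on the expectation that the mean squared error $\err$ is small whenever the sum $\tin$ of the discarded eigenvalues, the \emph{inactive trace}, is a small part of the total trace $\tau$.
Since ASM is meant for large $n$, this should hold uniformly in the dimension.

For Gaussian and uniformly log-concave inputs it does, because all conditional distributions on affine subspaces share one Poincaré constant~\cite{ZCPM,ZCLSM}.
Teixeira Parente, Wallin, and Wohlmuth~\cite{TWW} showed that this reasoning breaks down for general log-concave inputs.
Already for two exponential variables, the conditional Poincaré constant is unbounded.
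For $|\nabla f|^2\le L$, they derived the generalized bound
\begin{equation}\label{eq:tww}
 \err\le C_\varepsilon\,L^{\varepsilon/(1+\varepsilon)}\,\tin^{1/(1+\varepsilon)},
\end{equation}
which gives up some order in $\tin$ in exchange for a finite constant.
Their constant for exponential inputs grows like $(n-k)n^2$.
For uniform inputs on the hypercube, the standard setting in applications, they bound the constant through the diameter, which also grows with $n$.
This leaves open whether giving up order can remove the dependence on the dimension altogether, and how much order has to be given up.

We answer both questions for independent log-concave inputs.
If their tails are bounded by $\exp(-|t|^p)$ on the scale $K$, with $1<p\le2$, then
\begin{equation}\label{eq:intro}
 \err\le\frac{cK^2}{p-1}\;\tin^{1-1/p}\,\tau^{1/p}
\end{equation}
with a universal constant $c$, for all $n$ and $k$ (Theorem~\ref{thm:main}).
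As $\tau\le L$, this gives~\eqref{eq:tww} with $\varepsilon=1/(p-1)$ and a dimension-free constant, and the gradient no longer has to be bounded.
On the hypercube, \eqref{eq:intro} reads $\err\le c\sqrt{\tin\tau}$.
The order cannot be improved in the class of distributions considered, nor for the hypercube itself (Theorem~\ref{thm:sharp}).
For exponential inputs, no positive order is possible in terms of $\tau$.
We obtain order $1/2$ for all independent log-concave inputs in terms of $L^q$ norms of the partial derivatives, $q>2$ (Theorem~\ref{thm:exp}).
For $p>1$ and standardized inputs, the order approaches one as $f$ gets smoother, with a Sobolev norm in the place of $\tau$ (Theorem~\ref{thm:smooth}).

Known estimates for single log-concave measures do not yield~\eqref{eq:intro}.
The recent proof of the Kannan--Lovász--Simonovits conjecture~\cite{BKL} bounds a conditional Poincaré constant by the norm of the conditional covariance, but on the hypercube this norm can be of order $n$.
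Klartag~\cite{Kla} proved a dimension-free Poincaré inequality for log-concave densities on the cube whose potentials have bounded second derivatives.
Its constant is exponential in that bound, and he showed that this is unavoidable.
Barthe and Klartag~\cite{BK} obtained logarithmic bounds for even log-concave perturbations of certain product measures, whereas the conditional distributions in ASM are in general not even.

We therefore do not estimate conditional Poincaré constants at all.
We observe the inactive variables through Gaussian noise and follow the conditional variance of $f$ while this observation fades out.
This is Eldan's stochastic localization~\cite{Eld} in its filtering form~\cite{EM}; see~\cite{Biz} for a version restricted to a subspace.
At signal strength $u$, the Cauchy--Schwarz inequality bounds the rate of change by a multiple of $1/u$, which just fails to be integrable.
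Our main new ingredient, Proposition~\ref{prop:key}, replaces it by an integrable rate.
Its proof isolates one input at a time, as in the cavity method, and uses a commutation formula of the kind familiar from~\cite{HS}.

Section~\ref{sec:asm} fixes the setting, and Section~\ref{sec:line} collects estimates in one dimension.
The bounds and the examples showing their optimality are proved in Section~\ref{sec:main}.
Section~\ref{sec:future} lists open questions, and Section~\ref{sec:summary} is a summary.

\section{Active subspaces}\label{sec:asm}

Let $X$ be a random vector in $\R^n$ with a log-concave density $\rho_X$.
We write $|\cdot|$ for the Euclidean norm of vectors and tensors, $\|h\|_q=\E[|h(X)|^q]^{1/q}$, and $\|h\|=\|h\|_2$.
The relation $a\lesssim b$ means $a\le cb$ with a universal constant $c$.

Let $f$ be continuously differentiable in the interior of the support of $\rho_X$, with $f$ and $\nabla f$ square-integrable.
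Let $W=(W_1\ W_2)$ be an orthogonal matrix, where $W_1$ has $k$ columns, and set
\begin{equation}
 \err=\E\big[\Var(f(X)\mid W_1^\top X)\big],\qquad
 \tin=\|W_2^\top\nabla f\|^2,\qquad \tau=\|\nabla f\|^2 .
\end{equation}
Thus $\err$ is the mean squared error of the best approximation of $f(X)$ by a function of $W_1^\top X$.
In ASM, the columns of $W$ are eigenvectors of $C=\E[\nabla f(X)\nabla f(X)^\top]$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, so that
\[
 \tin=\lambda_{k+1}+\dots+\lambda_n,\qquad \tau=\lambda_1+\dots+\lambda_n .
\]
Our upper bounds hold for every $W$, and hence also for a subspace estimated from samples.

For $p\in[1,2]$ and $K>0$, we consider the following assumption.
\begin{description}
\item[$(\mathrm A_p)$] The variables $X_1,\dots,X_n$ are independent, have log-concave densities, and satisfy
$\E\exp(|X_i-\E X_i|^p/K^p)\le2$.
\end{description}
The uniform distribution on $[-1,1]^n$ satisfies $(\mathrm A_2)$ with $K=1$.
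Any independent log-concave variables satisfy $(\mathrm A_1)$, with $K$ a universal multiple of the largest standard deviation.

It is enough to prove the upper bounds for $f\in C_c^\infty(\R^n)$.
Indeed, cutting off, dilating about an interior point of the support, and mollifying approximates $f$ in all Sobolev norms used below.

We use two classical facts from~\cite{BL}.
Marginals of log-concave densities are log-concave (Prékopa's theorem).
Moreover, a probability density $e^{-U}$ with positive definite Hessian $U''$ satisfies the Brascamp--Lieb inequality
\begin{equation}\label{eq:BL}
 \Var(\psi)\le\E\big[\nabla\psi^\top (U'')^{-1}\nabla\psi\big].
\end{equation}
Without any smoothness of $U$, it holds with a constant positive definite matrix $\Gamma$ in the place of $U''$ whenever $U(x)-x^\top\Gamma x/2$ is convex.

\section{Log-concave distributions on the line}\label{sec:line}

Let $\nu$ be a log-concave probability density on $\R$ with standard deviation $\sigma_\nu$ and median $t_*$.
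In the interior of its support, define the Mills ratio and, for $h\in L^2(\nu)$, the function $R_\nu h$ by
\[
 \M_\nu(t)=\frac{\min\{\int_{-\infty}^t\nu,\ \int_t^\infty\nu\}}{\nu(t)},\qquad
 R_\nu h(t)=\frac1{\nu(t)}\int_t^\infty(h-\E_\nu h)\,\nu .
\]
By log-concavity, $\int_t^\infty\nu/\nu(t)$ is nonincreasing and $\int_{-\infty}^t\nu/\nu(t)$ is nondecreasing.
It is known~\cite{Bob,LV} that $(\sqrt{12}\,\sigma_\nu)^{-1}\le\nu(t_*)\le\sup\nu\le\sigma_\nu^{-1}$.
In particular, $\M_\nu\le\sqrt3\,\sigma_\nu$.

Fubini's theorem gives $\E_\nu|\chi-\chi(t_*)|\le\E_\nu[\M_\nu|\chi'|]$.
Taking $\chi=(\psi-\psi(t_*))^2$, first for bounded $\psi$, yields Hardy's inequality
\begin{equation}\label{eq:hardy}
 \Var_\nu(\psi)\le4\,\E_\nu[\M_\nu^2\psi'^2]\le12\,\sigma_\nu^2\,\E_\nu[\psi'^2].
\end{equation}
Also by Fubini's theorem, for Lipschitz functions $\psi$,
\begin{equation}\label{eq:dual}
 \E_\nu[\psi'\,R_\nu h]=\Cov_\nu(\psi,h).
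\end{equation}

\begin{lemma}\label{lem:R}
Let $\nu=e^{-\Phi}$ with a smooth convex function $\Phi:\R\to\R$, and let $h\in L^2(\nu)$.
\begin{itemize}
\item[(a)] It holds that $\E_\nu[(R_\nu h/\M_\nu)^2]\le4\Var_\nu(h)$.
\item[(b)] If a function $a$ satisfies $0\le a\le\min\{\Phi'',1/s\}$ for some $s>0$, then
\[
 \E_\nu[(R_\nu(ah))^2]\lesssim\sigma_\nu\,s^{-1/2}\,\E_\nu[ah^2].
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from~\eqref{eq:hardy} and~\eqref{eq:dual} by duality.
For (b), let $\E_\nu\psi=0$ with $\psi'$ continuous and compactly supported.
By~\eqref{eq:dual}, $\E_\nu[\psi'R_\nu(ah)]^2\le\E_\nu[a\psi^2]\,\E_\nu[ah^2]$, so it suffices to show that
\begin{equation}\label{eq:apsi}
 \E_\nu[a\psi^2]\lesssim\sigma_\nu\,s^{-1/2}\,\E_\nu[\psi'^2].
\end{equation}
Put $b=\tanh(\sqrt s\,\Phi')$.
Then $b'=\sqrt s\,\Phi''(1-b^2)$ and $b^2\le\sqrt s\,|\Phi'|$, and therefore
\[
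 a=a(1-b^2)+ab^2\le s^{-1/2}(b'+|\Phi'|).
\]
Let $t_0$ be a mode of $\nu$.
Integration by parts gives
\[
 \E_\nu[b'\psi^2]\le\E_\nu[|\Phi'|\psi^2]+2\E_\nu|\psi\psi'|,\qquad
 \E_\nu[|\Phi'|\psi^2]\le2\nu(t_0)\psi(t_0)^2+2\E_\nu|\psi\psi'|.
\]
By~\eqref{eq:hardy}, $\E_\nu|\psi\psi'|\lesssim\sigma_\nu\E_\nu[\psi'^2]$.
The mass of $\nu$ beyond a point $t$, seen from $t_0$, is at most $\nu(t)/\nu(t_0)$.
Hence $|\psi(t_0)|\le\E_\nu|\psi-\psi(t_0)|\le\E_\nu|\psi'|/\nu(t_0)$, and so $\nu(t_0)\psi(t_0)^2\lesssim\sigma_\nu\E_\nu[\psi'^2]$.
This proves~\eqref{eq:apsi}.
\end{proof}

The next lemma is the place where the tail exponent $p$ enters.

\begin{lemma}\label{lem:rho}
Let $p\in[1,2]$ and $0<s\le1$, and let $\xi$ be a centered log-concave variable with $\E\exp(|\xi|^p)\le2$.
Let $\rho=e^{-V}$ be the convolution of its density with $\mathcal N(0,s)$, and put $\omega(t)=(1+|t|)^{1-p}$.
Then $0\le V''\le1/s$, and the following statements hold.
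\begin{itemize}
\item[(a)] For every $w\in C^1(\R)$, we have $\E_\rho[w^2]\lesssim\E_\rho[\omega^2w'^2+V''w^2]$.
\item[(b)] If $\nu$ is a smooth positive probability density and $\nu/\rho$ is log-concave, then $\omega\M_\nu\lesssim\sigma_\nu^{2-p}$.
\end{itemize}
\end{lemma}

\begin{proof}
The bounds on $V''$ are standard for Gaussian convolutions of log-concave densities.
The density $\rho$ has mean zero and variance at most $3$, and it gives mass at most $4\exp(-t^p/8)$ to the complement of $[-t,t]$ for $t\ge1$.

(a) The function $H(t)=-\log\int_t^\infty\rho$ is convex with $H(-4)\le1$.
Thus $H'(t)\ge(H(t)-1)/(t+4)\gtrsim t^{p-1}$ for $t\ge64$.
The left tail is treated in the same way, and $\M_\rho\le3$ everywhere.
We conclude that $\M_\rho\lesssim\omega$, and~\eqref{eq:hardy} gives $\Var_\rho(w)\lesssim\E_\rho[\omega^2w'^2]$.
In particular, $w\in L^2(\rho)$ if the right-hand side of (a) is finite.

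It remains to bound the mean of $w$.
For a compactly supported Lipschitz function $\eta$, integration by parts gives
\[
 (\E_\rho\eta)^2=\E_\rho[t(V'\eta-\eta')]^2\le3\,\E_\rho[(V'\eta-\eta')^2]=3\,\E_\rho[\eta'^2+V''\eta^2].
\]
Take $\eta=\zeta w$, where $\zeta$ is one on $[-8,8]$, zero outside $[-16,16]$, and linear in between.
Since $\E_\rho[(1-\zeta)w]^2\le\frac3{64}\E_\rho[w^2]$, we get
\[
 (\E_\rho w)^2\le12\,\E_\rho[\zeta^2w'^2]+6\,\E_\rho[V''w^2]+\tfrac{18}{64}\,\E_\rho[w^2].
\]
Adding the variance and absorbing the last term proves (a).

(b) By Chebyshev's inequality, $\rho\ge1/10$ somewhere in $[-4,4]$ and $\rho\le1/100$ somewhere in $[8,16]$.
Hence $V'(16)\ge1/10$, and likewise $V'(-16)\le-1/10$.
Writing $\nu=e^{-\Phi}$, we obtain $\Phi'(16)-\Phi'(-16)\ge1/5$.
After a reflection we may assume that $\Phi'(-16)\le-1/10$.
Then $\int_{-\infty}^t\nu\le10\,\nu(t)$ for $t\le-16$.

For $t>-16$, let $\nu^*$ be the maximum of $\nu$ on $(-\infty,t]$, which is attained in $[-16,t]$.
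If $\nu^*\le e\,\nu(t)$, then $\int_{-\infty}^t\nu\le e(26+t)\nu(t)$.
Otherwise $\Phi'(t)\ge1/(t+16)$, so that $\int_t^\infty\nu\le(t+16)\nu(t)$.
In all cases,
\[
 \M_\nu(t)\lesssim\min\{1+|t|,\sigma_\nu\}\le(1+|t|)^{p-1}\sigma_\nu^{2-p}.\qedhere
\]
\end{proof}

\section{Main results}\label{sec:main}

We first bound a conditional covariance and turn this into a differential inequality for the conditional variance.
The error bounds follow in Subsections~\ref{ssec:super}--\ref{ssec:smooth}, and their optimality is discussed in Subsection~\ref{ssec:extreme}.

\subsection{Conditional covariances}\label{ssec:cov}

In this subsection, $X$ is centered and satisfies $(\mathrm A_p)$ with $K=1$ and $p\in[1,2]$.
We fix $s\in(0,1]$ and put
\[
 \tX=X+\sqrt s\,G ,
\]
where $G,G',G''$ denote standard Gaussian vectors, independent of each other and of $X$.
The coordinates of $\tX$ are independent, with densities $\rho_i=e^{-V_i}$ as in Lemma~\ref{lem:rho}.
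We call $\phi\in C^1(\R^n)$ \emph{admissible} if $\phi$ and $\nabla\phi$ grow at most polynomially, and we abbreviate $\phi(\tX)$ by $\phi$.

\begin{proposition}\label{prop:key}
Let $0<u\le1$, let $\Gamma\succeq uI$ be a symmetric matrix, and put $O=\tX+\Gamma^{-1/2}G'$ and $\sigma_i^2=\Var(\tX_i\mid O)$.
Then $\sigma_i^2\le1/u$, and for admissible $\phi$,
\[
 \E\big[|\Cov(\tX,\phi\mid O)|^2\big]\lesssim
 \sum_{i=1}^n\E\big[\sigma_i^{4-2p}\Var(\partial_i\phi\mid O)\big]
 +\frac1{\sqrt{su}}\,\E\big[\Var(\phi\mid O)\big].
\]
\end{proposition}

\begin{proof}
The joint density of $(\tX,O)$ is
\[
 \pi(x,o)=\mathrm{const}\cdot\prod_j\rho_j(x_j)\,\exp\big(-\tfrac12(x-o)^\top\Gamma(x-o)\big).
\]
Given $O$, the potential of $\tX$ thus has a Hessian of at least $\operatorname{diag}(V_j''+u)$, and~\eqref{eq:BL} gives $\sigma_i^2\le1/u$.
The Gaussian factor and the at most linear growth of $V_j'$ justify the differentiations and integrations by parts below.

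Fix $i$.
The vector $U=O-\tX_ie_i$ is independent of $\tX_i$ and has a smooth positive log-concave density $\kappa$.
The joint density of $(\tX_i,O)$ is therefore $\pi_i(t,o)=\rho_i(t)\kappa(o-te_i)$.
Let $\nu_o$ be the conditional density of $\tX_i$ given $O=o$, and write $R=R_{\nu_o}$.
Then $\nu_o/\rho_i$ is log-concave.
Define
\[
 h(t,o)=\E[\phi\mid\tX_i=t,O=o],\quad
 h_i(t,o)=\E[\partial_i\phi\mid\tX_i=t,O=o],\quad
 v_i(\cdot,o)=Rh(\cdot,o).
\]
Inside expectations, these functions are evaluated at $(\tX_i,O)$.
By~\eqref{eq:dual},
\begin{equation}\label{eq:covv}
 \Cov(\tX_i,\phi\mid O)=\E[v_i\mid O].
\end{equation}

\emph{Step 1: a Bessel inequality.} We claim that
\begin{equation}\label{eq:bessel}
 \sum_i\E[V_i''v_i^2\mid O]\le\Var(\phi\mid O).
\end{equation}
Fix $O=o$ and a continuous compactly supported function $\zeta:\R\to[0,1]$.
Let $\psi(x)=\sum_i\psi_i(x_i)$ with $\psi_i'=\zeta V_i''v_i(\cdot,o)$, and let $b=\sum_i\E[\zeta(\tX_i)V_i''v_i^2\mid O=o]$.
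Then $\Cov(\psi,\phi\mid O=o)=b$ by~\eqref{eq:dual}.
By~\eqref{eq:BL},
\[
 \Var(\psi\mid O=o)\le\sum_i\E\big[\psi_i'^2/(V_i''+u)\mid O=o\big]\le b .
\]
The Cauchy--Schwarz inequality yields $b\le\Var(\phi\mid O=o)$, and~\eqref{eq:bessel} follows as $\zeta\uparrow1$.

\emph{Step 2: a commutation formula.}
Let $D=\partial_t+\partial_{o_i}$, which is the derivative in $\tX_i$ at fixed $U$.
We claim that
\begin{equation}\label{eq:comm}
 Dv_i=Rh_i-R(V_i''v_i).
\end{equation}
With $\bar\phi(o)=\E[\phi\mid O=o]$, set
\[
 J(t,o)=\pi_i(t,o)\,v_i(t,o)=\int_{\{x_i>t\}}\big(\phi(x)-\bar\phi(o)\big)\,\pi(x,o)\dd x .
\]
A simultaneous shift of $x_i$ and $o_i$ changes only the factor $\rho_i$ in $\pi$.
Hence $D\pi_i=-V_i'\pi_i$ and
\[
 DJ=\int_{\{x_i>t\}}\big[\partial_i\phi-\partial_i\bar\phi(o)-V_i'(x_i)(\phi-\bar\phi(o))\big]\,\pi\dd x .
\]
Integration by parts gives
\[
 \int_{\{x_i>t\}}V_i'(x_i)(\phi-\bar\phi(o))\,\pi\dd x
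 =-\int_t^\infty V_i'\,\partial_tJ=V_i'(t)J(t,o)+\int_t^\infty V_i''J .
\]
Consequently,
\[
 \pi_i\,Dv_i=DJ+V_i'J=\int_t^\infty\big(h_i-V_i''v_i-\partial_i\bar\phi(o)\big)\,\pi_i .
\]
Since $J(-\infty,o)=0$ for all $o$, both $DJ$ and $V_i'J$ tend to zero as $t\to-\infty$.
So $\partial_i\bar\phi(o)$ is the $\nu_o$-mean of $h_i-V_i''v_i$, which proves~\eqref{eq:comm}.

\emph{Step 3: conclusion.}
We now condition on $U$ instead of $O$.
Then $\tX_i$ has the density $\rho_i$, and Lemma~\ref{lem:rho}(a) applies to $w(t)=v_i(t,U+te_i)$, whose derivative is $Dv_i$.
After averaging over $U$,
\[
 \E[v_i^2]\lesssim\E\big[\omega(\tX_i)^2(Dv_i)^2\big]+\E[V_i''v_i^2].
\]
We estimate the two terms of~\eqref{eq:comm} conditionally on $O$.
Lemmas~\ref{lem:R}(a) and~\ref{lem:rho}(b) give
\[
 \E[\omega^2(Rh_i)^2\mid O]\lesssim\sigma_i^{4-2p}\Var(h_i\mid O)\le\sigma_i^{4-2p}\Var(\partial_i\phi\mid O).
\]
Since $\omega\le1$ and $\sigma_i\le u^{-1/2}$, Lemma~\ref{lem:R}(b) with $a=V_i''$ gives
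\[
 \E\big[\omega^2(R(V_i''v_i))^2\mid O\big]\lesssim(su)^{-1/2}\,\E[V_i''v_i^2\mid O].
\]
As $su\le1$, the result follows by summing over $i$ and using~\eqref{eq:covv} and~\eqref{eq:bessel}.
\end{proof}

Next, fix a large number $N$ and let $Y_N=W_1^\top\tX+N^{-1/2}G''$ be a noisy version of the active variable.
Let $B$ be an independent Brownian motion in $\R^n$, and let $\F_u$ be generated by $Y_N$ and the path $(u'\tX+B_{u'})_{u'\le u}$.
Put
\[
 m_\phi(u)=\E[\Var(\phi\mid\F_u)],\qquad\sigma_i(u)^2=\Var(\tX_i\mid\F_u).
\]
For tensor-valued $\phi$, variances are summed over the components.
The function $m_\phi$ is nonincreasing.

\begin{lemma}\label{lem:gronwall}
For admissible $\phi$,
\begin{equation}\label{eq:gron}
 m_\phi(0)\lesssim m_\phi(s)+\int_0^s\sum_i\E\big[\sigma_i(u)^{4-2p}\Var(\partial_i\phi\mid\F_u)\big]\dd u .
\end{equation}
In particular, if $p>1$, then
\begin{equation}\label{eq:gron2}
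 m_\phi(0)\lesssim m_\phi(s)+\frac{s^{p-1}}{p-1}\,m_{\nabla\phi}(0).
\end{equation}
\end{lemma}

\begin{proof}
By Bayes' formula, conditioning $\tX$ on $\F_u$, $u>0$, is the same as conditioning it on
\[
 O=\Gamma_u^{-1}(NW_1Y_N+u\tX+B_u),\qquad\Gamma_u=NW_1W_1^\top+uI .
\]
The vector $O-\tX$ is independent of $\tX$ and has the law $\mathcal N(0,\Gamma_u^{-1})$, so Proposition~\ref{prop:key} applies.
The basic equation of stochastic localization~\cite{Eld,EM} states that
\[
 \mathrm d\,\E[\phi\mid\F_u]=\Cov(\tX,\phi\mid\F_u)^\top\mathrm d\hat B_u
\]
for a Brownian motion $\hat B$.
By Itô's isometry, $m_\phi$ is absolutely continuous with $-m_\phi'(u)=\E[|\Cov(\tX,\phi\mid\F_u)|^2]$.
Since $\int_0^s(su)^{-1/2}\dd u=2$, Proposition~\ref{prop:key} and Grönwall's lemma give~\eqref{eq:gron}.
For~\eqref{eq:gron2}, use $\sigma_i(u)^{4-2p}\le u^{p-2}$ and $m_{\nabla\phi}(u)\le m_{\nabla\phi}(0)$.
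\end{proof}

\subsection{Tails lighter than exponential}\label{ssec:super}

We now transfer Lemma~\ref{lem:gronwall} from $\tX$ to $X$.
The main theorem needs only the case $r=1$ of the next proposition.
In that case, the functions in its proof are simply $\Psi_0=f(X)$ and $\phi_0=\E[f(X)\mid\tX]$.

\begin{proposition}\label{prop:master}
Assume $(\mathrm A_p)$ with $K=1$ and $1<p\le2$.
Let $r\ge1$ and $0<s\le1$, and put $\beta=s^{p-1}$.
For $f\in C_c^\infty(\R^n)$ and $\theta=W_2^\top\nabla f$,
\begin{equation}\label{eq:master}
 \err\le c_{p,r}\Big(\frac1s\sum_{j=0}^{r-1}\beta^j\|\nabla^j\theta\|^2+\beta^r\|\nabla^rf\|^2\Big).
\end{equation}
The constant depends only on $p$ and $r$, and $c_{p,1}\lesssim1/(p-1)$.
\end{proposition}

\begin{proof}
We may assume that $X$ is centered.
Let $H_l$ be the Hermite tensor of order $l$, and write $A[H_l]$ for the contraction of $l$ indices of a symmetric tensor $A$ with $H_l$.
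Recall that Hermite tensors of different orders are orthogonal, that $\E[|A[H_l(G)]|^2]=l!\,|A|^2$, and that the gradient of $A[H_l]$ is $l\,A[H_{l-1}]$.
Define $\Psi_r=0$, $\phi_r=0$, and, for $0\le j<r$,
\[
 \Psi_j=\sum_{l=0}^{r-1-j}\frac{s^{l/2}}{l!}\,\nabla^{j+l}f(X)[H_l(G)],\qquad\phi_j(\tX)=\E[\Psi_j\mid\tX].
\]
Then $\E[\Psi_0\mid X]=f(X)$.
As functions of $(X,G)$, these tensors satisfy
\[
 \nabla_G\Psi_j=\sqrt s\,\Psi_{j+1},\qquad\nabla_X\Psi_j=\Psi_{j+1}+\Delta_j,\qquad
 \E[|\Delta_j|^2]\le s^{r-1-j}\|\nabla^rf\|^2 .
\]
In the variables $(\tX,G)$, the gradient of $\Psi_j$ with respect to $\tX$ is therefore $\nabla_X\Psi_j$, and the one with respect to $G$ is $-\sqrt s\,\Delta_j$.

The density of $(\tX,G)$ is a log-concave function times the standard Gaussian density of $G$.
So~\eqref{eq:BL}, applied given $\tX$, yields $\Cov(G\mid\tX)\preceq I$ and
\begin{equation}\label{eq:lift1}
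 \E[|\Psi_j-\phi_j|^2]\le s^{r-j}\|\nabla^rf\|^2 .
\end{equation}
Differentiating the Gaussian kernel in the definition of $\phi_j$ gives
\[
 \nabla\phi_j=\phi_{j+1}-s^{-1/2}\Cov(G,\Psi_j\mid\tX).
\]
With the Cauchy--Schwarz inequality and~\eqref{eq:lift1}, we obtain
\begin{equation}\label{eq:lift2}
 \E[|\nabla\phi_j-\phi_{j+1}|^2]\le s^{r-1-j}\|\nabla^rf\|^2 .
\end{equation}
Given $\tX$, the vector $G$ is uniformly log-concave with mean $\sqrt s\,(V_i'(\tX_i))_i$.
Its conditional moments thus grow polynomially, and the components of $\phi_j$ are admissible.

Conditioning on $\F_s$ multiplies the density of $(\tX,G)$ by a Gaussian factor in $\tX$ with matrix $\Gamma_s$, and $\Gamma_s^{-1}\preceq s^{-1}W_2W_2^\top+N^{-1}I$.
By Jensen's inequality and~\eqref{eq:BL},
\begin{equation}\label{eq:lift3}
 m_{\phi_j}(s)\le\E[\Var(\Psi_j\mid\F_s)]
 \le s^{r-j}\|\nabla^rf\|^2+\frac1s\sum_{l=0}^{r-1-j}s^l\|\nabla^{j+l}\theta\|^2+O(N^{-1}).
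\end{equation}

Finally, $\E[\phi_0\mid\F_0]$ is a function of $Y_N$, so its conditional expectation given $X$ is a function of $W_1^\top X$.
As $\E[\Psi_0\mid X]=f(X)$, Jensen's inequality and~\eqref{eq:lift1} give
\begin{equation}\label{eq:lift4}
 \err\le\E\big[(\Psi_0-\E[\phi_0\mid\F_0])^2\big]\le s^r\|\nabla^rf\|^2+m_{\phi_0}(0).
\end{equation}
By~\eqref{eq:gron2} and~\eqref{eq:lift2}, for $0\le j<r$,
\[
 m_{\phi_j}(0)\lesssim m_{\phi_j}(s)+\frac\beta{p-1}\Big(m_{\phi_{j+1}}(0)+s^{r-1-j}\|\nabla^rf\|^2\Big).
\]
Insert these $r$ inequalities into~\eqref{eq:lift4}, use~\eqref{eq:lift3} and $s\le\beta$, and let $N\to\infty$.
This gives~\eqref{eq:master}.
\end{proof}

\begin{theorem}\label{thm:main}
Assume $(\mathrm A_p)$ with $1<p\le2$.
Then, for all $n$, $k$, $W$, and $f$ as in Section~\ref{sec:asm},
\[
 \err\lesssim\frac{K^2}{p-1}\;\tin^{1-1/p}\,\tau^{1/p}.
\]
In particular, if $X$ is uniformly distributed on $[-1,1]^n$, then ASM satisfies
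\[
 \err\lesssim(\lambda_{k+1}+\dots+\lambda_n)^{1/2}\,(\lambda_1+\dots+\lambda_n)^{1/2}.
\]
\end{theorem}

\begin{proof}
By scaling, let $K=1$.
For $r=1$, \eqref{eq:master} reads $\err\lesssim(\tin/s+s^{p-1}\tau)/(p-1)$.
Choose $s=(\tin/\tau)^{1/p}$, or let $s\to0$ if $\tin=0$.
\end{proof}

\begin{remark}
The theorem extends to correlated inputs $X=x_0+A\xi$, where $\xi$ satisfies $(\mathrm A_p)$ and $A\in\R^{n\times d}$ has rank $n$.
Truncated Karhunen--Loève expansions with independent uniform coefficients are of this form.
Indeed, apply it to $\xi\mapsto f(x_0+A\xi)$ and the range of $A^\top W_1$.
The gradient $A^\top\nabla f$ has distance at most $\|A\|_{\mathrm{op}}|W_2^\top\nabla f|$ from this range, so the bound holds with $K\|A\|_{\mathrm{op}}$ in the place of $K$.
\end{remark}

\subsection{Exponential tails}\label{ssec:exp}

For $p=1$, the bound $\sigma_i(u)^2\le1/u$ is no longer integrable in~\eqref{eq:gron}.
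We use Hölder's inequality instead, as in~\cite{TWW}.
It is now applied to the conditional variances of single inputs, whose moments do not depend on the dimension.

\begin{theorem}\label{thm:exp}
Let $X_1,\dots,X_n$ be independent log-concave variables with variances at most $\sigma^2$.
If $f$ and its partial derivatives belong to $L^q(\rho_X)$ for some $2<q<\infty$, then
\[
 \err\lesssim\sigma^2\,\frac q{q-2}\;\tin^{1/2}\Big(\sum_{i=1}^n\|\partial_if\|_q^2\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
By scaling, assume that $X$ is centered and satisfies $(\mathrm A_1)$ with $K=1$.
Let $\phi=\E[f(X)\mid\tX]$, so that $\partial_i\phi=s^{-1}\Cov(X_i,f(X)\mid\tX)$.
Given $\tX$, the coordinates of $X$ are independent, with densities $\nu=e^{-\Phi}$ for which $\Phi(t)-t^2/(2s)$ is convex.
For such a density, $0\le R_\nu\mathrm{id}\le s$.
Indeed, monotone functions are positively correlated, so for smooth $\Phi$,
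\[
 0\le\nu(t)\,R_\nu\mathrm{id}(t)=\Cov_\nu(\mathbf 1_{(t,\infty)},\mathrm{id})\le s\Cov_\nu(\mathbf 1_{(t,\infty)},\Phi')=s\,\nu(t),
\]
and the general case follows by approximation.
With~\eqref{eq:dual}, we get $|\partial_i\phi|\le\E[\,|\partial_if(X)|\mid\tX]$.

Put $q'=q/(q-2)$.
Since $\sigma_i(u)^2\le\E[\tX_i^2\mid\F_u]$, Hölder's and Jensen's inequalities give
\[
 \E\big[\sigma_i(u)^2\Var(\partial_i\phi\mid\F_u)\big]\le\E[|\tX_i|^{2q'}]^{1/q'}\,\|\partial_if\|_q^2\lesssim q'^2\,\|\partial_if\|_q^2 .
\]
Let $T=q'^2\sum_i\|\partial_if\|_q^2$, and note that $T\ge\tau$.
The estimates~\eqref{eq:lift3} and~\eqref{eq:lift4} do not use $p>1$.
For $r=1$, together with~\eqref{eq:gron}, they yield $\err\lesssim\tin/s+sT$ for all $s\in(0,1]$.
Choose $s=(\tin/T)^{1/2}$, or let $s\to0$ if $\tin=0$.
\end{proof}

\subsection{Smooth functions}\label{ssec:smooth}

For $r>1$, the intermediate derivatives in~\eqref{eq:master} have to be interpolated.
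We need a Landau--Kolmogorov inequality whose constant does not depend on $n$.

\begin{lemma}\label{lem:landau}
If $X_1,\dots,X_n$ are independent and log-concave with unit variances, then every scalar or tensor-valued $\theta\in C_c^\infty(\R^n)$ satisfies
\[
 \|\nabla\theta\|^2\lesssim\|\theta\|\,\big(\|\nabla\theta\|+\|\nabla^2\theta\|\big).
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, it suffices to treat scalar $\theta$.
Let $\nu$ be the density of one input, let $0<\eta<1/2$, and put $\chi=\min\{1,\M_\nu/\eta\}$.
The function $\chi\nu$ vanishes at the ends of the support.
Log-concavity gives $|\nu'|\le\nu/\M_\nu$, and hence $|(\chi\nu)'|\le\nu/\eta$ almost everywhere.
We first show that, for $w\in C_c^1(\R)$,
\begin{equation}\label{eq:layer}
 \E_\nu[(1-\chi)w^2]\lesssim\eta\,\E_\nu[w^2+|ww'|].
\end{equation}
Since $\M_\nu(t_*)\ge1/2$, the set $\{\M_\nu<\eta\}$ consists of at most two end intervals of the support.
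Integration by parts bounds the integral of $w^2\nu$ over either of them by $\eta\,(\sup w^2\nu+2\E_\nu|ww'|)$.
As $\nu$ is unimodal and $\nu\le1$, all $t,t'$ satisfy
\[
 w(t)^2\nu(t)\nu(t')\le w(t)^2\min\{\nu(t),\nu(t')\}\le w(t')^2\nu(t')+2\E_\nu|ww'| .
\]
Integrating against $\nu(t')\dd t'$ and using $\int\nu^2\gtrsim1$ gives $\sup w^2\nu\lesssim\E_\nu[w^2+|ww'|]$.
This proves~\eqref{eq:layer}.

Now let $\nu_i$ and $\chi_i$ belong to $X_i$, and put $d_i=-\nu_i^{-1}\partial_i(\nu_i\chi_i\,\partial_i\theta)$.
Then $\|d_i\|\le\|\partial_i^2\theta\|+\eta^{-1}\|\partial_i\theta\|$.
For $i\ne j$, two integrations by parts give $\E[d_id_j]=\E[\chi_i\chi_j(\partial_i\partial_j\theta)^2]$.
With $a=\|\nabla\theta\|$ and $b=a+\|\nabla^2\theta\|$, it follows that $\|\sum_id_i\|\le\sqrt2\,(b+a/\eta)$.
By~\eqref{eq:layer},
\[
 a^2=\E\Big[\theta\sum_id_i\Big]+\sum_i\E[(1-\chi_i)(\partial_i\theta)^2]\le\sqrt2\,\|\theta\|\,(b+a/\eta)+c\,\eta\,ab
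\]
with a universal $c>1$.
If $a>0$, choose $\eta=a/(2cb)$.
\end{proof}

\begin{theorem}\label{thm:smooth}
Assume $(\mathrm A_p)$ with $1<p\le2$, and let the inputs have unit variances.
Let $r\ge2$, and let $f$ be $r$ times continuously differentiable with $S_r=\sum_{j=1}^r\|\nabla^jf\|^2<\infty$.
Then
\[
 \err\le c_{p,r,K}\;\tin^{1-\delta}\,S_r^{\delta},\qquad\delta=\frac1{(p-1)(r-1)},
\]
where the constant depends only on $p$, $r$, and $K$.
\end{theorem}

\begin{proof}
We may assume that $\tin>0$, since otherwise $\err=0$.
After rescaling, \eqref{eq:master} holds with a constant that also depends on $K$.
Let $Q_j=\sum_{l\le j}\|\nabla^l\theta\|^2$ for $\theta=W_2^\top\nabla f$, so that $Q_0=\tin$ and $Q_{r-1}\le S_r$.
Lemma~\ref{lem:landau} gives $Q_j^2\lesssim Q_{j-1}Q_{j+1}$ for $j\ge1$.
Hence $Q_j\le c_r\,\tin\,(S_r/\tin)^{j/(r-1)}$ for $j<r$.
Choose $s$ such that $\beta=s^{p-1}=(\tin/S_r)^{1/(r-1)}$.
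Then each term in the bracket of~\eqref{eq:master} is at most a constant times $\tin/s=\tin^{1-\delta}S_r^\delta$.
\end{proof}

\subsection{Extreme cases}\label{ssec:extreme}

Two different effects limit the order.
One is caused by the tails and is visible in two dimensions; it extends the rotated exponential example of~\cite{TWW}.
The other is caused by long diagonals and appears only as $n\to\infty$.
In both examples, $W$ consists of the exact eigenvectors of $C$.
Note that $S_1=\tau$.

\begin{theorem}\label{thm:sharp}
Let $0<\alpha\le1$.
\begin{itemize}
\item[(a)] For every $p\in[1,2]$, there is a distribution on $\R^2$ satisfying $(\mathrm A_p)$ with the following property.
If $r\ge1$ and ASM with $k=1$ satisfies $\err\le c\,\tin^\alpha S_r^{1-\alpha}$ for some $c$ and all $f\in C_c^\infty(\R^2)$, then
\[
 \alpha\le1-\frac1{1+(p-1)r}.
\]
For $p=1$, one can take two independent exponential variables.
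\item[(b)] Let $X$ be uniform on $[-1,1]^n$.
If ASM satisfies $\err\le c\,\tin^\alpha\tau^{1-\alpha}$ for all smooth $f$, with $c$ independent of $n$ and $k$, then $\alpha\le1/2$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $V$ interpolate $|t|^p$ linearly between the nodes $0$ and $\pm4^j$, $j\ge0$.
Then $V$ is convex and $V(t)\ge|t|^p$.
So two independent variables with density proportional to $e^{-V}$ satisfy $(\mathrm A_p)$ for some $K$.
For $\ell=4^j$, the slope of $V$ on $[\ell,4\ell]$ is $b=(4^p-1)\ell^{p-1}/3\ge1$.
Fix smooth nonzero functions $\eta,\zeta$ supported in $[-1,1]$, with $\eta$ odd, and put
\[
 f(x)=\eta\Big(\frac{x_1-x_2}\ell\Big)\,\zeta\big(b\,(x_1+x_2-5\ell)\big).
\]
The support of $f$ lies in $[\ell,4\ell]^2$, where the density is proportional to $e^{-b(x_1+x_2)}$.
A change of variables shows that $C$ has the eigenvectors $(1,1)^\top$ and $(1,-1)^\top$, with eigenvalues $c_1b^2\|f\|^2$ and $c_2\ell^{-2}\|f\|^2$, and that $S_r\le c_3b^{2r}\|f\|^2$.
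Here $c_1,c_2,c_3>0$ do not depend on $\ell$.

For large $\ell$, the active variable is thus a multiple of $x_1+x_2$.
Since $\eta$ is odd, $\err=\|f\|^2$.
The assumed bound forces $\ell^{-2\alpha+2r(p-1)(1-\alpha)}$ to stay away from zero as $\ell\to\infty$, which is the claim.
For $p=1$, the argument applies unchanged to the density $e^{-t}$ on $[0,\infty)$.

(b) Write $x=y+z\mathbf 1/\sqrt n$, where $\mathbf 1=(1,\dots,1)^\top$ and $y\in H=\mathbf 1^\perp$, and let the columns of $W_1$ span $H$.
Fix a smooth even function $\zeta$ supported in $[-1/4,1/4]$ with $\int\zeta^2=1$.
Put
\[
 f(x)=z\,\chi(y),\qquad\chi(y)=\prod_{i=1}^n\zeta(y_i).
\]
Then $\tin=\E[\chi^2]$.
Given $y$ in the support of $\chi$, the variable $z/\sqrt n$ is uniform on a subinterval of $[-1,1]$ of length at least $3/2$.
Hence $\err\ge\frac3{16}\,n\,\tin$.

For the same reason, the density of $y$ on the support of $\chi$ is constant up to a factor $4/3$.
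Let $\kappa_n$ be the $n$-fold convolution of $\zeta^2$.
By the local central limit theorem, $\sup\kappa_{n-1}/\kappa_n(0)\to1$, and so
\[
 \frac{\int_H|\nabla\chi|^2}{\int_H\chi^2}=\frac{n\int\zeta'(t)^2\,\kappa_{n-1}(-t)\dd t}{\kappa_n(0)}\lesssim n .
\]
As $z^2\le n$, we get $\tau\lesssim n^2\tin$.
Conversely, Theorem~\ref{thm:main} gives $\tau\gtrsim\err^2/\tin\gtrsim n^2\tin$.

By permutation invariance, $C$ has the eigenvalue $\tin$ on $\mathbf 1$ and the eigenvalue $(\tau-\tin)/(n-1)$ on $H$.
For large $n$, the latter is larger, so $H$ is the active subspace of dimension $k=n-1$.
The assumed bound now gives $n\lesssim c\,n^{2(1-\alpha)}$ for all large $n$, that is, $\alpha\le1/2$.
\end{proof}

For $r=1$, part (a) shows that the order $1-1/p$ in Theorem~\ref{thm:main} is optimal under $(\mathrm A_p)$, although single distributions such as the Gaussian allow more.
For $p=1$, it shows that no positive order is possible in terms of any $S_r$.
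For $p>1$ and large $r$, the loss $\delta$ in Theorem~\ref{thm:smooth} is optimal up to a factor that tends to one.

\section{Future work with dependent inputs}\label{sec:future}

Independence is used in Proposition~\ref{prop:key} to resample one input while the others are kept fixed.
We do not know whether $\err\lesssim K^2\sqrt{\tin\tau}$ holds for every log-concave distribution whose one-dimensional marginals are subgaussian on the scale $K$.
Our results cover dependent inputs only through the linear images in Subsection~\ref{ssec:super}.
In particular, they do not cover the multivariate generalized hyperbolic distributions proposed in~\cite{TWW}.
For independent inputs, it remains to close the gap between Theorems~\ref{thm:smooth} and~\ref{thm:sharp}(a) at fixed $r\ge2$, and to decide whether the order in Theorem~\ref{thm:exp} can be improved.

\section{Summary}\label{sec:summary}

For independent log-concave inputs with tails bounded by $\exp(-|t|^p)$, $1<p\le2$, a small ratio $\tin/\tau$ guarantees a small ratio $\err/\tau$, uniformly in the number of inputs and in the dimension of the subspace.
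The optimal order in this class is $1-1/p$, and the optimal dimension-free order on the hypercube is $1/2$.
With stronger norms of $f$ in the place of $\tau$, dimension-free bounds extend to exponential tails and, for $p>1$ and standardized inputs, to every order below one.
All of them come from a single estimate for conditional covariances, which takes over the role of the conditional Poincaré inequality.

\end{document}
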